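# On Unavoidable Spurious Roots in Moment-Based Recovery of Measures with Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Gelfand–Naimark–Segal (GNS) construction turns the moments of a measure on the line into the roots of its orthogonal polynomials. Karapetyan, Ma, Wodecki and Marecek showed that these roots have no limit points outside the support if the measure consists of a density bounded below on one interval and finitely many atoms outside it. We determine how far this extends. The main tool is an explicit lower bound on the number of degrees that put a root into a given gap. It holds for every measure with infinite compact support.

Suppose that the measure is regular in the sense of Stahl and Totik and that its support is regular for the Dirichlet problem. Then every gap contains a root at a fixed distance from the support for a positive proportion of all degrees, unless the support is symmetric about the midpoint of that gap. Such a support carries a regular measure without spurious limit points if and only if it is an interval or a union of two intervals of equal length. For a density bounded below on $m$ intervals and finitely many atoms, some choice of density and atoms avoids spurious limit points if and only if every interval has rational equilibrium mass. At least $m-2$ atoms are then needed.

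## 1. Introduction

**Motivation.** When a moment matrix is not flat, the GNS extraction procedure still returns a finite set of points. Karapetyan, Ma, Wodecki and Marecek [5] identify these points with the roots of an orthogonal polynomial $P_n$ and use them to recover supports made of intervals and atoms. For one interval they prove *spectral exactness*: the limit points of the roots are exactly the points of the support. For several intervals, they allow for polluting roots in the gaps and filter them out.

One may ask whether pollution affects only unlucky measures. There is much freedom in the choice of a density on a given support, and a good choice might keep the roots out of the gaps. We show that it cannot, apart from exceptions that we list completely.

**Overview of prior work.** Classically, the roots lie in the convex hull of the support, and each gap contains at most one of them [14]. Denisov and Simon [4] proved that two consecutive polynomials cannot both vanish very close to a point of a gap. They also constructed a measure whose roots are dense in a gap.

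For Szegő-class measures on finitely many intervals, the roots in the gaps follow a rotation on a torus. This rests on work of Widom [15] and Peherstorfer and Yuditskii [8]; see also [2, 3]. The closest results to ours are due to Peherstorfer [6, 7]; see also Suetin [13]. In that setting, the roots are dense in the gaps if the equilibrium masses of the intervals are rationally independent. They have finitely many limit points there if all these masses are rational.

These results describe the pollution of a given measure. We bound it from below over all regular measures on a given support. The bound needs neither an absolutely continuous part nor finiteness of the number of gaps. To our knowledge, the bound and the resulting characterization of supports are new.

**Contributions.**

1. *An inequality for all measures.* Theorem 5.1 shows that a gap about which the roots are asymmetrically distributed is either polluted often or has an exponentially growing Christoffel–Darboux kernel. Corollary 5.2 makes this explicit in the parameters of [5].
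2. *A rigidity theorem.* For regular measures, at most one gap with regular endpoints escapes pollution (Theorem 5.3). If the support is regular for the Dirichlet problem, we determine exactly which gap can escape.
3. *The limits of spectral exactness.* Theorem 6.1 lists the unions of intervals that admit an exact measure in the class of [5], with and without atoms in the gaps.
4. *Sharpness.* Section 7 shows that our quadratic bound on the depth of pollution has the right exponent, that every large degree can be polluted, and that regularity of the measure cannot be dropped.

## 2. Preliminaries

Throughout, $\mu$ is a probability measure with infinite compact support $S\subset\mathbb R$ of diameter $D$. Its monic orthogonal polynomials satisfy
$$P_{n+1}(t)=(t-b_n)P_n(t)-a_n^2P_{n-1}(t),\qquad P_{-1}=0,\quad P_0=1,$$
where $b_n\in\operatorname{conv}S$ and $0<a_n\le D/2$.

The Jacobi matrix $J$ has diagonal $b_0,b_1,\dots$, and $a_n$ couples the sites $n-1$ and $n$. Its spectrum is $S$. Its leading $N\times N$ block $J_N$ represents the truncated GNS operator [5, Section 6], and the eigenvalues of $J_N$ are the roots of $P_N$. We write $\nu_N$ for the uniform probability measure on these roots. The roots are simple, those of consecutive polynomials interlace, and every point of $S$ is a limit of roots [14].

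Put $p_n=P_n/(a_1\cdots a_n)$ and $K_N(x,y)=\sum_{n=0}^Np_n(x)p_n(y)$. With $R_n=P_{n+1}/P_n$, the Christoffel–Darboux formula reads
$$K_n(x,y)=p_n(x)p_n(y)\,\frac{R_n(y)-R_n(x)}{y-x}\qquad\text{if }x\ne y,\ P_n(x)P_n(y)\neq0. \tag{2.1}$$

If $S$ has positive capacity, $\rho_S$ denotes its equilibrium measure and $g$ its Green function with pole at infinity. The measure $\mu$ is *regular* if $(a_1\cdots a_n)^{1/n}\to\operatorname{cap}S>0$.

**Theorem 2.1** ([9, 12]).

1. If $\mu$ is regular, then $\nu_N\to\rho_S$ weakly, and $\limsup_n|p_n(t)|^{1/n}\le e^{g(t)}$ for $t\notin S$.
2. (Widom's criterion.) Let $S$ consist of a perfect compact set $E$ of positive capacity and finitely many further points. If $d\mu/d\rho_E>0$ holds $\rho_E$-almost everywhere, then $\mu$ is regular.

A *gap* is a bounded component of $\mathbb R\setminus S$. It has *regular endpoints* if $g$ tends to $0$ at both ends. This holds if both ends belong to nondegenerate intervals contained in $S$. It holds for every gap if $S$ is *Dirichlet-regular*, that is, if $g$ is continuous and vanishes on $S$. In that case also $\operatorname{supp}\rho_S=S$.

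## 3. Problem definition

The following is the class of [5, Assumption 3.2].

**Assumption 3.1.** The set $E=E_1\cup\dots\cup E_m$ is a union of $m\ge1$ disjoint nondegenerate compact intervals. The measure $\mu$ is the sum of a density on $E$, bounded below by some $c_0>0$, and finitely many atoms outside $E$.

We write $\mathcal M(E)$ for this class. Its members are regular by Theorem 2.1, and they satisfy $\rho_S=\rho_E$.

**Definition 3.2.** A point $t\notin S$ is *spurious* if it is a limit of roots of $P_n$ along a subsequence of degrees. The measure $\mu$ is *exact* if it has no spurious point.

Since every point of $S$ attracts roots, this is spectral exactness in the sense of [5].

**Definition 3.3.** For a gap $(\alpha,\beta)$, put $G=\beta-\alpha$ and $c=(\alpha+\beta)/2$. Let $Z_N(\delta)$ be the number of degrees $n\le N$ for which $P_n$ has a root in $[\alpha+\delta,\beta-\delta]$. The *asymmetry* about $c$ of a compactly supported probability measure $\nu$ is
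$$s_c(\nu)=\sup\Big\{\Big|\int f(t-c)\,d\nu(t)\Big| : f\text{ odd and 1-Lipschitz}\Big\}.$$

The asymmetry vanishes exactly when $\nu$ is symmetric about $c$. Taking $f(t)=t$ gives
$$s_c(\nu)\ge\Big|\int t\,d\nu-c\Big|. \tag{3.1}$$

**Problem 3.4.** Determine the supports that admit an exact regular measure. For the other supports, bound from below how often and how deeply the roots enter the gaps.

## 4. Our results

### 4.1. Summary

**Theorem 4.1** (informal). For measures in $\mathcal M(E)$, exactness depends on $E$ as follows.

| The set $E$ | Exact measures in $\mathcal M(E)$ |
|---|---|
| one interval | all of them [5] |
| two intervals of equal length | some but not all; no atoms are needed |
| any other $E$ with all $\rho_E(E_j)$ rational | some; each has atoms in all gaps but at most one |
| some $\rho_E(E_j)$ irrational | none |

A gap of $E$ that contains no atom, and whose midpoint is not a centre of symmetry of $E$, is polluted for a positive proportion of degrees.

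These statements concern the roots themselves. They do not rule out recovery by other means. They show that a step such as the filtering in [5] is needed.

### 4.2. Arriving at the lower bound

Suppose that no $P_n$ vanishes on an interval $[x,y]$ that nearly fills a gap. Then $K_n(x,y)$ increases with $n$. For a regular measure its exponential growth rate is at most $g(x)+g(y)$, which is small. By (2.1), the increment $R_n(y)-R_n(x)$ must therefore be large for most $n$.

The recurrence permits this only if the diagonal of $J$ nearly alternates between $x$ and $y$. A Jacobi matrix with an alternating diagonal has a symmetric spectrum, so the gap must be central. The proof makes each step quantitative and allows for polluted degrees.

## 5. New results on orthogonal polynomials

### 5.1. An inequality for every gap

**Theorem 5.1.** Let $\mu$ be any probability measure with infinite compact support, and let $(\alpha,\beta)$ be a gap. For $0<\delta\le G/4$ and $N\ge1$, we have $K_N(\alpha+\delta,\beta-\delta)>0$ and
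$$Z_N(\delta)\log\frac{2G}{\delta}+\log K_N(\alpha+\delta,\beta-\delta)+2\ \ge\ \frac{G\,s_c(\nu_N)}{8D^2}\,N .$$

The proof is in Section A.1. No distribution is symmetric about two different points, and this gives a bound that involves no potential theory.

**Corollary 5.2.** Let $S$ have two gaps of length at least $\Delta$. Suppose that each of their endpoints is an endpoint of an interval of length $\ell$ on which $d\mu\ge c_0\,dt$. Put
$$\kappa=\frac{\Delta^2}{16D^2},\qquad \delta=\frac{\ell\kappa^2}{64}.$$
Then, for every $N\ge1$, the number of degrees $n\le N$ for which $P_n$ has a root at distance at least $\delta$ from $S$ is at least
$$\frac{1}{\log(2D/\delta)}\left(\frac{\kappa N}{2}-2-\log\frac{(N+1)^2}{c_0\ell}\right).$$

The proof is in Section A.2. The corollary applies to every measure in $\mathcal M(E)$ with $m\ge3$ and no atoms in the gaps of $E$.

### 5.2. Regular measures

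**Theorem 5.3.** Let $S\subset\mathbb R$ be compact and of positive capacity.

1. Let $(\alpha,\beta)$ be a gap with regular endpoints, and suppose that $\rho_S$ is not symmetric about $c$. There are $\delta,\tau>0$, depending only on $S$ and the gap, such that every regular measure with support $S$ satisfies
$$\liminf_{N\to\infty}Z_N(\delta)/N\ge\tau .$$
If $\alpha$ and $\beta$ are endpoints of intervals of length $\ell$ contained in $S$, one may take
$$\delta=\frac{\ell\kappa^2}{64},\qquad \tau=\frac{\kappa}{2\log(2G/\delta)},\qquad\text{where }\ \kappa=\frac{G\,s_c(\rho_S)}{8D^2}. \tag{5.1}$$
2. If $S$ is Dirichlet-regular and symmetric about the midpoint of a gap, then there is a regular measure with support $S$ for which no $P_n$ vanishes in that gap.
3. A Dirichlet-regular set $S$ is the support of an exact regular measure if and only if it is an interval or a union of two disjoint intervals of equal length.

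The proof is in Section A.2.

**Remark 5.4.** The Cantor measure is regular [12, Section 4.2], and the Cantor set is Dirichlet-regular. Hence every gap of the Cantor set contains a spurious point. For the middle gap, this holds because the polynomials of odd degree vanish at $1/2$.

**Remark 5.5.** The roots of $P_n$ are the poles of the diagonal Padé approximants of $\int(z-t)^{-1}d\mu(t)$. For a regular measure on a Dirichlet-regular set, these approximants can therefore converge locally uniformly on $\mathbb C\setminus S$ only for the two kinds of sets in part 3.

## 6. Spectral exactness of the truncated GNS construction

An atom in a gap can turn a spurious point into a point of the support. The next theorem shows how much this helps.

**Theorem 6.1.** Let $E$ be as in Assumption 3.1.

1. Every measure in $\mathcal M(E)$ is exact if and only if $m=1$.
2. Some measure in $\mathcal M(E)$ with no atoms in the gaps of $E$ is exact if and only if $m=1$, or $m=2$ and the two intervals have equal length.
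3. An exact measure in $\mathcal M(E)$ has an atom in every gap of $E$, except possibly one about whose midpoint $E$ is symmetric. In particular, it has at least $m-2$ atoms.
4. Some measure in $\mathcal M(E)$ is exact if and only if every $\rho_E(E_j)$ is rational. If $\rho_E((-\infty,\alpha])$ is irrational for a gap $(\alpha,\beta)$ of $E$, then for every $\mu\in\mathcal M(E)$ each point of this gap is a limit point of roots.

The proof is in Section A.4. Parts 1–3 rest on Theorem 5.3. Part 4 is a short deduction from finite-gap theory and is close to [6, 7]. Its last assertion uses only one irrational mass, with no independence hypothesis.

## 7. Illustrations

By (5.1), the roots enter a gap to a depth of at least a constant times $s_c(\rho_S)^2$. The exponent cannot be lowered.

**Proposition 7.1.** For small $\eta>0$ there is a measure without atoms, with constant positive density on each of four intervals, such that:

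- the intervals converge to $\pm[1,\sqrt3]$ and $\pm[3,\sqrt{11}]$ as $\eta\to0$;
- the central gap satisfies $s_c(\rho_S)\ge\eta/10$;
- all spurious points in the central gap lie within $O(\eta^2)$ of $S$.

On the four limiting intervals there is an exact measure satisfying Assumption 3.1 whose only atoms are $\pm\sqrt6$. Thus the bound $m-2$ is attained for $m=4$, as well as for $m=2$.

Passing to a subsequence of degrees need not remove pollution.

**Proposition 7.2.** On the three intervals $E=\{t:|t^3-4t|\le2\}$ there is a measure $\mu\in\mathcal M(E)$ without atoms such that every $P_n$ of large degree has a root at distance at least a fixed $\delta>0$ from $E$.

Finally, Theorem 5.3 needs a hypothesis on the measure. The construction below uses the familiar device of rapidly decreasing masses.

**Proposition 7.3.** Every infinite compact set $S\subset\mathbb R$ is the support of an exact measure.

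The proofs are in Section A.5.

## 8. Conclusion

Without atoms in the gaps, the exactness theorem of [5] extends to just one further kind of support, two intervals of equal length, and there only for special measures. With atoms in the gaps, exactness is possible precisely when the equilibrium masses are rational.

We have not determined the least number of atoms needed for general $m$. Nor do we know whether, outside the exceptional cases, the proportion of degrees with a spurious root in some gap has an absolute lower bound.

## References

[1] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[2] J. S. Christiansen, B. Simon, M. Zinchenko, Finite gap Jacobi matrices, I. The isospectral torus, *Constr. Approx.* 32 (2010), 1–65.

[3] J. S. Christiansen, B. Simon, M. Zinchenko, Finite gap Jacobi matrices, II. The Szegő class, *Constr. Approx.* 33 (2011), 365–403.

[4] S. A. Denisov, B. Simon, Zeros of orthogonal polynomials on the real line, *J. Approx. Theory* 121 (2003), 357–364.

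[5] R. Karapetyan, S. Ma, A. Wodecki, J. Marecek, On moment-based recovery of measures with atomic and continuous parts, arXiv:2605.21644.

[6] F. Peherstorfer, Zeros of polynomials orthogonal on several intervals, *Int. Math. Res. Not.* (2003); arXiv:math-ph/0203058.

[7] F. Peherstorfer, Orthogonal polynomials on several intervals: accumulation points of recurrence coefficients and of zeros, arXiv:1001.0478.

[8] F. Peherstorfer, P. Yuditskii, Asymptotic behavior of polynomials orthonormal on a homogeneous set, *J. Anal. Math.* 89 (2003), 113–154.

[9] B. Simon, Equilibrium measures and capacities in spectral theory, *Inverse Probl. Imaging* 1 (2007), 713–772.

[10] B. Simon, Kotani theory for one dimensional stochastic Jacobi matrices, *Comm. Math. Phys.* 89 (1983), 227–234.

[11] B. Simon, *Szegő's Theorem and Its Descendants*, Princeton University Press, 2011.

[12] H. Stahl, V. Totik, *General Orthogonal Polynomials*, Cambridge University Press, 1992.

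[13] S. P. Suetin, On the dynamics of "wandering" zeros of polynomials orthogonal on certain intervals, *Russian Math. Surveys* 57 (2002).

[14] G. Szegő, *Orthogonal Polynomials*, American Mathematical Society, 4th ed., 1975.

[15] H. Widom, Extremal polynomials associated with a system of curves in the complex plane, *Adv. Math.* 3 (1969), 127–232.

## Appendix A. Proofs

### A.1. Proof of Theorem 5.1

Put $x=\alpha+\delta$, $y=\beta-\delta$ and $h=y-x\ge G/2$. Abbreviate $K_n=K_n(x,y)$ and $Z=Z_N(\delta)$. Call $n\ge0$ *clean* if $P_n$ has no root in $[x,y]$. In particular, $0$ is clean. For clean $n$ put
$$d_n=R_n(y)-R_n(x).$$
For $n\ge1$ the recurrence gives
$$R_n(t)=t-b_n-\frac{a_n^2}{R_{n-1}(t)}. \tag{A.1}$$
By interlacing, $P_{n-1}/P_n$ has positive residues. Hence $R_n'\ge1$ away from the poles, and $d_n\ge h=d_0$.

The telescoping in the next lemma is a real, two-point analogue of an identity used in Kotani theory [10].

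**Lemma A.1.** All $K_n$ are positive, and
$$\sum_{\substack{0\le n\le N\\ n\text{ clean}}}\frac h{d_n}\le1+\log K_N+Z\log\frac G{2\delta}.$$

*Proof.* Let $Q$ be $P_n$ or $P_{n+1}-\lambda P_n$, with $\lambda\in\mathbb R$. Then $Q$ is orthogonal to all polynomials of degree at most $\deg Q-2$. If $Q$ had two roots $z_1\ne z_2$ in the gap, we would obtain
$$\int\frac{Q(t)^2}{(t-z_1)(t-z_2)}\,d\mu(t)=0 .$$
This is impossible, because the denominator is positive on $S$. So $R_n$ has at most one pole in the gap and takes no real value twice there.

We now argue by induction from $K_0=1$. Let $n\ge1$.

*Suppose that $n$ is clean.* Then $p_n(x)p_n(y)>0$, so $K_n>K_{n-1}>0$. By (2.1), $K_{n-1}=K_n(1-h/d_n)$. Therefore
$$\log(K_n/K_{n-1})\ge h/d_n .$$

*Suppose that $P_n$ has a root $\zeta\in[x,y]$.* If $\zeta\in\{x,y\}$, then $K_n=K_{n-1}$. Otherwise $p_n(x)p_n(y)<0$. Since $R_n'\ge1$, the image of $(\alpha,\zeta)$ under $R_n$ contains $(R_n(x)-\delta,\infty)$. Likewise, the image of $(\zeta,\beta)$ contains $(-\infty,R_n(y)+\delta)$. These images are disjoint, so $R_n(y)-R_n(x)\le-2\delta$. By (2.1),
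$$K_n\ge\frac{2\delta}h\,|p_n(x)p_n(y)|=\frac{2\delta}h\,(K_{n-1}-K_n).$$
In both cases $K_n\ge(2\delta/G)K_{n-1}>0$.

Sum the bounds for $\log(K_n/K_{n-1})$ over $1\le n\le N$ and add $h/d_0=1$. ∎

If $n$ and $n+1$ are clean, $R_n$ has neither a zero nor a pole on $[x,y]$, and we let $\sigma_n=\pm1$ be its sign there. For all other $n$ put $\sigma_n=1$. Define
$$b_n'=\begin{cases}x&\text{if }\sigma_n=1,\\ y&\text{if }\sigma_n=-1.\end{cases}$$
Call $n\ge1$ *good* if $n-1$, $n$ and $n+1$ are clean.

**Lemma A.2.** Let $n$ be good. If $\sigma_n=\sigma_{n-1}$, then $d_n\le D$. If $\sigma_n\ne\sigma_{n-1}$, then
$$|b_n-b_n'|\le\frac{D^2}{4d_{n-1}}+\frac{5D^2}{4d_{n+1}} .$$

*Proof.* If both signs are positive, (A.1) gives $0<R_n(x)<R_n(y)<y-b_n\le D$. If both are negative, it gives $-D\le x-b_n<R_n(x)<R_n(y)<0$. This proves the first claim.

Now let the signs differ. Since $|b_n-b_n'|\le D$, we may assume $d_{n+1}\ge5D/4$. As $h\le D$, this gives $d_{n+1}-h\ge d_{n+1}/5$. By (A.1) at $t=b_n'$,
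$$|b_n-b_n'|\le|R_n(b_n')|+\frac{a_n^2}{|R_{n-1}(b_n')|}. \tag{A.2}$$

The point $b_n'$ is the end of $[x,y]$ at which $|R_n|$ is smallest and $|R_{n-1}|$ is largest. In particular, $|R_{n-1}(b_n')|\ge d_{n-1}$. Moreover, (A.1) with index $n+1$ gives
$$d_{n+1}-h=a_{n+1}^2\left(\frac1{R_n(x)}-\frac1{R_n(y)}\right)\le\frac{a_{n+1}^2}{|R_n(b_n')|},$$
so $|R_n(b_n')|\le5a_{n+1}^2/d_{n+1}$. Insert both bounds into (A.2) and use $a_n,a_{n+1}\le D/2$. ∎

*Proof of Theorem 5.1.* Form $J'$ from $J_N$ by replacing each $b_n$ with $b_n'$, and by replacing $a_n$ with $0$ whenever $\sigma_n=\sigma_{n-1}$. Then $J'$ splits into
$$k=1+\#\{1\le n<N:\sigma_n=\sigma_{n-1}\}$$
blocks, and the signs alternate inside each block.

After sorting its sites by sign, each block of $J'-c$ has the form
$$\begin{pmatrix}-\frac h2I&C\\ C^T&\frac h2I\end{pmatrix},$$
where the two dimensions of $C$ differ by at most one. By the singular value decomposition of $C$, its eigenvalues come in pairs $\pm\lambda$, apart from at most one eigenvalue of modulus $h/2$. For odd 1-Lipschitz $f$, it follows that
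$$|\operatorname{tr}f(J'-c)|\le kh/2\le kD/2 .$$

By Lidskii's inequality [1, Section III.4], the $\ell^1$ distance between the ordered eigenvalues of $J_N$ and $J'$ is at most the trace norm of $J_N-J'$. Each deleted $a_n$ contributes at most $2a_n\le D$ to this norm. Consequently,
$$N\,s_c(\nu_N)\le\frac{3D}2+\sum_{n=1}^{N-1}e_n,\qquad e_n=|b_n-b_n'|+\frac{3D}2\,\mathbf 1_{\{\sigma_n=\sigma_{n-1}\}} .$$

We always have $e_n\le5D/2$, and at most $3Z$ indices in the sum are not good. For good $n$, Lemma A.2 gives
$$e_n\le D^2\left(\frac1{4d_{n-1}}+\frac5{2d_n}+\frac5{4d_{n+1}}\right).$$
Lemma A.1 now yields
$$N\,s_c(\nu_N)\le\frac{3D}2+\frac{15D}2Z+\frac{4D^2}h\left(1+\log K_N+Z\log\frac G{2\delta}\right).$$
The last bracket is positive by Lemma A.1. Using $h\ge G/2$, $D\le D^2/G$ and $15/16<\log4$, we obtain
$$N\,s_c(\nu_N)\le\frac{8D^2}G\left(2+\log K_N+Z\log\frac{2G}\delta\right).\qquad∎$$

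### A.2. Proofs of Corollary 5.2 and Theorem 5.3

We use the following elementary bound. A real point at distance $\delta$ from an interval of length $\ell$ corresponds to $\pm\cosh u$ under the affine map of the interval onto $[-1,1]$, where
$$u=\operatorname{arcosh}(1+2\delta/\ell)\le2\sqrt{\delta/\ell}. \tag{A.3}$$
The number $u$ is also the value of the Green function of the interval at that point.

*Proof of Corollary 5.2.* Fix $N$. The midpoints of the two gaps are at least $\Delta$ apart. By (3.1), one of them satisfies $s_c(\nu_N)\ge\Delta/2$. For this gap, $\delta\le G/4$ and the right side in Theorem 5.1 is at least $\kappa N$.

The value $K_N(t,t)$ is the maximum of $p(t)^2$ over polynomials $p$ of degree at most $N$ with $\int p^2d\mu\le1$. The Legendre polynomials satisfy $L_j(\cosh u)\le e^{ju}$. Comparing $\mu$ with $c_0\,dt$ on the adjacent interval, we find for $t=\alpha+\delta$ and for $t=\beta-\delta$ that
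$$K_N(t,t)\le\frac1{c_0\ell}\sum_{j=0}^N(2j+1)e^{2ju}\le\frac{(N+1)^2}{c_0\ell}\,e^{\kappa N/2}.$$
The last step uses $2u\le4\sqrt{\delta/\ell}=\kappa/2$. By Cauchy–Schwarz, the same bound holds for $K_N(\alpha+\delta,\beta-\delta)$. Theorem 5.1 and $G\le D$ finish the proof. ∎

*Proof of Theorem 5.3.* **Part 1.** Theorem 2.1 gives $\liminf s_c(\nu_N)\ge s_c(\rho_S)$ and
$$\limsup_{N\to\infty} N^{-1}\log K_N(x,y)\le g(x)+g(y).$$
With $\kappa>0$ as in (5.1), Theorem 5.1 therefore implies
$$\liminf_{N\to\infty}\frac{Z_N(\delta)}N\ge\frac{\kappa-g(\alpha+\delta)-g(\beta-\delta)}{\log(2G/\delta)}.$$
The endpoints are regular, so the numerator is at least $\kappa/2$ for small $\delta$.

Under the additional hypothesis, $g$ is bounded by the Green functions of the two intervals. By (A.3), the choice $\delta=\ell\kappa^2/64$ works. It satisfies $\delta\le G/4$ because $s_c(\rho_S)\le D$.

**Part 2.** Translate so that the gap is $(-b,b)$, and put
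$$d\mu=(1+b/t)\,d\rho_S .$$
Since $\rho_S$ is symmetric, $\mu$ is a probability measure. It has support $S$ and is regular by Theorem 2.1.

Let $\xi$ be the symmetric probability measure for which the law of $t^2+b^2$ under $\xi$ equals the law of $t^2$ under $\rho_S$. Its Jacobi matrix $W$ has zero diagonal. Put $\Sigma=\operatorname{diag}(1,-1,1,\dots)$. Then $\Sigma W=-W\Sigma$, so $(W+b\Sigma)^2=W^2+b^2$.

The moments of $W+b\Sigma$ at site $0$, of orders $2j$ and $2j+1$, are therefore $\int t^{2j}d\rho_S$ and $b\int t^{2j}d\rho_S$. These are the moments of $\mu$, so $J=W+b\Sigma$. The anticommutation survives truncation. Hence $J_N^2\ge b^2$, and $P_N$ has no root in $(-b,b)$.

**Part 3.** If a regular measure is exact, part 1 shows that $\rho_S$ is symmetric about the midpoint of every gap. There is then at most one gap. Since $\operatorname{supp}\rho_S=S$, the set has the stated form. Conversely, every measure whose support is an interval is exact, and part 2 covers two intervals of equal length. ∎

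### A.3. Tools from finite-gap theory

Let $m\ge2$. Put $\mathbb T=(\mathbb R/\mathbb Z)^{m-1}$ and $\omega=(\rho_E(E_j))_{j<m}$. We use the following known theorem [2, 3, 8, 15]; see also [11, Chapters 5 and 9].

**Theorem A.3.** There are continuous functions $A>0$ and $B$ on $\mathbb T$ with the following properties.

1. The two-sided Jacobi matrices $J^\theta$ with coefficients $a_n^\theta=A(\theta+n\omega)$ and $b_n^\theta=B(\theta+n\omega)$ have spectrum $E$. Every periodic two-sided Jacobi matrix with spectrum $E$ is among them.
2. For each $\mu\in\mathcal M(E)$ there is $\theta=\theta(\mu)$ such that $a_n-a_n^\theta\to0$ and $b_n-b_n^\theta\to0$.
3. Multiply the density of $\mu$ by constants $e^{u_j}$ on $E_j$ and renormalize. Then $\theta(\mu)$ changes by a fixed nonzero multiple of the vector of fluxes of $U$ around $E_1,\dots,E_{m-1}$. Here $U$ is the bounded harmonic function on $\overline{\mathbb C}\setminus E$ with boundary values $u_j$ on $E_j$.

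In the language of [3], $\theta(\mu)$ is the character of the Jost function of $\mu$. Part 3 is read off from the outer factor of that function.

**Lemma A.4.** For every $\theta\in\mathbb T$ and every finite set $X\subset\mathbb R\setminus E$, there is $\mu\in\mathcal M(E)$ with $\theta(\mu)=\theta$, with set of atoms $X$, and with constant density on each $E_j$.

*Proof.* Start from any measure with these atoms and a constant density on $E$. Apply part 3 with $u_m=0$. The fluxes depend linearly on $(u_1,\dots,u_{m-1})$. If they vanish, Green's formula shows that $U$ has zero Dirichlet integral, so $U=0$. The linear map is thus invertible, and every $\theta$ is reached. ∎

Suppose now that $J^\theta$ has period $q$. Let $H_k$ be its restriction to the sites $n<k$, and let $C_k$ be its block on the sites $k-q+1,\dots,k-1$. Up to translation, both depend only on $k\bmod q$. The following lemma is standard.

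**Lemma A.5.** Let $\mu\in\mathcal M(E)$ with $\theta(\mu)=\theta$.

1. The spectrum of $H_k$ outside $E$ consists of those eigenvalues of $C_k$ whose eigenvector $\psi$ satisfies $a^\theta_k|\psi_{k-1}|>a^\theta_{k+1}|\psi_{k-q+1}|$.
2. Each such eigenvalue is a limit of roots of $P_n$ as $n\to\infty$ with $n\equiv k\pmod q$.
3. Every spurious point of $\mu$ is such an eigenvalue for some $k$.

*Proof.* (1) Cutting $J^\theta$ is a finite-rank perturbation, so the spectrum of $H_k$ outside $E$ consists of eigenvalues. An eigenvector is a Floquet solution with $\psi_k=0$ and $\psi_{n-q}=\lambda\psi_n$, where $|\lambda|<1$. Thus $\psi_{k-q}=0$, and $\psi$ restricts to an eigenvector of $C_k$. The equation at site $k-q$ reads
$$\lambda\, a^\theta_k\psi_{k-1}+a^\theta_{k+1}\psi_{k-q+1}=0 .$$
Conversely, this equation extends any eigenvector of $C_k$ to a Floquet solution. If $|\lambda|<1$, the eigenvalue lies outside $E$.

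(2) Truncate the eigenvector of $H_k$ and translate it so that it ends at site $n-1$. By Theorem A.3(2), this is an approximate eigenvector of $J_n$.

(3) Let $J_n\psi=t_n\psi$ with $\|\psi\|=1$ and $t_n\to t\notin S$, along a subsequence with $n\equiv k\pmod q$. Take a cutoff $\chi$ that equals $1$ up to $n/3$, vanishes beyond $2n/3$, and has slope $O(1/n)$. Then $\|[J_n,\chi]\|\to0$.

It follows that $(J-t)\chi\psi\to0$, and hence $\chi\psi\to0$. After translation, also $(H_k-t)(1-\chi)\psi\to0$. Since $\|(1-\chi)\psi\|\to1$, the point $t$ lies in the spectrum of $H_k$. ∎

### A.4. Proof of Theorem 6.1

For $m=1$, every measure in $\mathcal M(E)$ is exact by [5, Section 6], and all claims follow. Assume $m\ge2$.

**Part 3.** A gap of $E$ without atoms is a gap of $S$ with regular endpoints. If $\mu$ is exact, Theorem 5.3(1) shows that $\rho_E$, and hence $E$, is symmetric about its midpoint. At most one gap has this property.

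**Part 2.** Necessity follows from part 3. For sufficiency, translate so that $E=[-b',-b]\cup[b,b']$. The 2-periodic matrix with diagonal $(-1)^nb$ and constant off-diagonal $\frac12\sqrt{b'^2-b^2}$ has spectrum $E$. Its blocks $C_k$ are the numbers $\pm b\in E$. Lemmas A.4 and A.5 give an exact measure without atoms.

**Part 1.** By part 2, only two intervals of equal length remain to be considered. For normalized Lebesgue measure on them, every $P_n$ of odd degree vanishes at the midpoint of the gap.

**Part 4.** If $\omega$ is rational, every $J^\theta$ is periodic. Fix $\theta$, and let $X$ be the finite set of eigenvalues of the $H_k$ outside $E$. The measure given by Lemma A.4 is exact by Lemma A.5(3).

Now let $\mu\in\mathcal M(E)$, and let $t$ be a point in a gap of $E$ that is not a limit point of roots. We show that $\rho_E((-\infty,t))$ is rational. This proves the remaining claims, because a gap contains only finitely many atoms.

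Choose $\eta>0$ such that no $P_n$ of large degree vanishes in $(t-\eta,t+\eta)$. By Cramer's rule,
$$r_n:=\frac{P_n(t)}{P_{n+1}(t)}=\big[(t-J_{n+1})^{-1}\big]_{nn}.$$
So $|r_n|\le1/\eta$ for large $n$. Then (A.1) gives $|r_n|\ge3\varepsilon$ for large $n$, where $3\varepsilon=(D+D^2/\eta)^{-1}$.

Choose a polynomial $f$ with $|f(z)-(t-z)^{-1}|\le\varepsilon$ on $\operatorname{conv}S\setminus(t-\eta,t+\eta)$. For large $n$, the entry $[f(J_{n+1})]_{nn}$ is within $\varepsilon$ of $r_n$. It is also a fixed polynomial in a fixed number of the last coefficients of $J_{n+1}$. By Theorem A.3(2), it equals $F(\theta+n\omega)+o(1)$ for a continuous function $F$ on $\mathbb T$.

Hence, for all $n\ge n_1$ with $n_1$ large, $F(\theta+n\omega)$ has the sign of $r_n$ and modulus at least $\varepsilon$. The closure of $\{\theta+n\omega:n\ge n_1\}$ is a coset of a closed subgroup of $\mathbb T$. It has finitely many connected components, and translation by $\omega$ permutes them. The function $F$ has constant sign on each component. Therefore the sign of $r_n$ is eventually periodic.

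By interlacing, $P_{n+1}$ has one more root below $t$ than $P_n$ if $r_n>0$, and equally many if $r_n<0$. Thus $\nu_N((-\infty,t))$ has a rational limit. By Theorem 2.1, this limit is $\rho_E((-\infty,t))$. ∎

### A.5. Proofs of Propositions 7.1–7.3

We use two facts from Floquet theory [11, Chapter 5]. The band edges of a $q$-periodic Jacobi matrix are the eigenvalues of its periodic and antiperiodic $q\times q$ versions. The mean of the equilibrium measure of its spectrum is the average of its diagonal.

*Proof of Proposition 7.1.* Take the 4-periodic matrix with
$$(b_0,b_1,b_2,b_3)=(-1+\eta,\,1,\,-1,\,1),\qquad(a_1,a_2,a_3,a_4)=(1,2,2,1).$$
For $\eta=0$, the periodic eigenvalues are $\pm1,\pm\sqrt{11}$, and the antiperiodic ones are $\pm\sqrt3,\pm3$. The eigenvalue $1$ has eigenvector $(0,1,0,-1)$, and $-1$ has eigenvector $(2,0,-1,0)$.

By first-order perturbation theory, the central gap $(\alpha,\beta)$ for small $\eta$ satisfies
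$$\alpha=-1+\tfrac45\eta+O(\eta^2),\qquad\beta=1 .$$
Its midpoint is $\frac25\eta+O(\eta^2)$, while the equilibrium measure has mean $\eta/4$. By (3.1), the asymmetry is at least $\eta/10$ for small $\eta>0$.

At $\eta=0$, the spectra of the blocks are:

- $\{1,\pm3\}$ for $C_0$;
- $\{1,\pm\sqrt3\}$ for $C_2$;
- $\{-1,\pm\sqrt6\}$ for $C_1$ and $C_3$.

The eigenvalue $1$ of $C_0$ and $C_2$ does not depend on $\eta$. For $C_1$ and $C_3$, the unit eigenvector of $-1$ has squared entry $4/5$ at the perturbed site. This eigenvalue therefore moves to
$$-1+\tfrac45\eta+O(\eta^2)=\alpha+O(\eta^2).$$
All other eigenvalues stay away from the central gap. Apply Lemma A.4 with $X=\emptyset$, and then Lemma A.5(3).

For $\eta=0$, the only eigenvalues of the blocks outside the bands are $\pm\sqrt6$. Taking $X=\{\pm\sqrt6\}$ gives an exact measure. ∎

*Proof of Proposition 7.2.* Take $a_n=1$ and the 3-periodic diagonal $(-1,0,1)$. The discriminant is $t^3-4t$, so the spectrum is $E$. Each $C_k$ is a $2\times2$ matrix with distinct diagonal entries. Hence one of its two eigenvectors has a last entry of strictly larger modulus than its first.

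By Lemma A.5(1), each of $H_0,H_1,H_2$ has an eigenvalue outside $E$. Apply Lemma A.4 with $X=\emptyset$, and then Lemma A.5(2). ∎

*Proof of Proposition 7.3.* Let $t_1,t_2,\dots$ be distinct and dense in $S$. Choose $0<\eta_n\le1/n$ smaller than half of every distance between two of $t_1,\dots,t_n$. Put $\mu=\sum_jw_j\delta_{t_j}$, where the positive masses sum to $1$ and decrease so fast that
$$D^{2n}\sum_{j>n}w_j<w_n\eta_n^{2n}\qquad\text{for all }n .$$
The polynomial $P_n$ minimizes the $L^2(\mu)$ norm among monic polynomials of degree $n$. Comparing it with $\prod_{j\le n}(t-t_j)$ gives $|P_n(t_j)|<\eta_n^n$ for $j\le n$. So $P_n$ has a root within $\eta_n$ of each of $t_1,\dots,t_n$. These are all of its roots, and they lie within $1/n$ of $S$. ∎
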